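\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{feas}}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\one}{\mathbf{1}}

\title{Covering the Maximal Contractive Set with System Level Tube-MPC:\\ Upper and Lower Bounds on the Problem Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

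\begin{document}
\maketitle

\begin{abstract}
Filter-based system level tube-MPC (SLTMPC) controls constrained linear systems with additive disturbances and polytopic model uncertainty. Sieber, Didier, and Zeilinger made it recursively feasible, but its region of attraction is not quantified, and its stability guarantee refers to an auxiliary disturbance. This paper proposes a tree-based SLTMPC method that addresses both points. Suppose that the maximal $\lambda$-contractive set is a neighborhood of the origin and, after scaling by $\lambda<1$, contains the disturbance set, which is given by its vertices and contains the origin. For every $\rho\in(\lambda,1)$, the method has a $\rho$-contractive feasible set that contains the entire maximal $\lambda$-contractive set. The closed loop is exponentially input-to-state stable with respect to the physical disturbance. For fixed $\lambda$, $\rho$, and number $n_D$ of model vertices, the problem size is polynomial in the state dimension $n$ and in the numbers of constraints and disturbance vertices. For symmetric constraints with $O(n^2)$ facets and a fixed number of disturbance vertices, size $n^{E+2+o(1)}$ suffices, where $E=\ln n_D/(2\ln(\rho/\lambda))$. We prove that any linearly constrained method with such a feasible set needs size $n^{E-3/2-o(1)}$ in the worst case. For disturbance sets given by their facets, we obtain a corresponding polynomial-size guarantee relative to disturbance-affine strategies.
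\end{abstract}

\section{Introduction}

A robust model predictive control (MPC) method should be feasible wherever safe control is possible, and its optimization problem should be small. Model uncertainty puts these goals in conflict, and the literature largely divides according to which goal takes priority. Tube-based methods prioritize size. They enclose the predicted states in sets from a fixed family~\cite{Langson,Fleming,Villanueva}, or optimize over disturbance feedback policies~\cite{Goulart} and system responses~\cite{Anderson}. The filter-based method of Chen et al.~\cite{Chen} also optimizes an outer bound on the combined uncertainty. Sieber, Didier, and Zeilinger~\cite{Sieber} supplied terminal ingredients for this filter-based system level tube-MPC (SLTMPC) and proved recursive feasibility and input-to-state stability (ISS) in receding horizon. They assess the region of attraction numerically. The input in their ISS estimate is an auxiliary disturbance chosen in part by the optimizer, and it need not vanish when the physical disturbance does (Section~\ref{sec:examples}).

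A second line of work prioritizes the region of attraction. Scenario trees~\cite{Scokaert} allow arbitrary feedback, but they grow exponentially with the horizon and rely on a robust invariant terminal set. Tube-enhanced trees~\cite{Subramanian} limit the growth by switching to a fixed gain. Blanchini~\cite{Blanchini} showed that a backward recursion reaches, in finitely many steps, a $\rho$-contractive polytope containing the maximal $\lambda$-contractive set, for any $\rho>\lambda$. This is the guarantee we aim for, but that recursion comes with no polynomial bound on the size of the polytope. For systems without uncertainty, a priori iteration bounds~\cite{Darup} and lifted descriptions of invariant sets~\cite{Fiacchini} are available. For uncontrolled systems,~\cite{Gunluk} gives finitely convergent approximations of the maximal invariant set, with polynomial complexity for a single matrix with a fixed stability margin. The closest size bounds under model uncertainty concern the joint spectral radius. For a fixed number of matrices, it can be approximated to any fixed relative accuracy in polynomial time~\cite{Blondel,Ahmadi}, and the exponent $E$ below already appears in upper bounds of that kind. These results involve no inputs, constraints, or additive disturbances.

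\emph{Contributions:} We strengthen the guarantees of~\cite[Theorems~3 and~4]{Sieber} for systems that admit a contraction rate $\lambda<1$ in the sense of Assumption~\ref{ass:rate}. Fix $\rho\in(\lambda,1)$.
\begin{enumerate}
\item[(i)] We propose a linearly constrained MPC method that is recursively feasible and exponentially ISS, with rate $\rho$, with respect to the physical disturbance. The model may vary arbitrarily within its uncertainty set, and no stabilizing linear gain is needed (Theorem~\ref{thm:iss}).
\item[(ii)] If the disturbance set is given by its vertices, the feasible set contains the maximal $\lambda$-contractive set. If it is given by its facets, the feasible set contains every state from which a disturbance-affine strategy achieves rate $\lambda$. In both cases the size is polynomial when $\lambda$, $\rho$, and the number $n_D$ of model vertices are fixed (Theorem~\ref{thm:main}). To our knowledge, no earlier robust MPC method has been shown to cover the maximal contractive set at a size polynomial in the state dimension.
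\item[(iii)] For symmetric constraints with $O(n^2)$ facets and a fixed number of disturbance vertices, the degree of the polynomial in the state dimension $n$ is at most $E+2+o(1)$, where $E=\ln n_D/(2\ln(\rho/\lambda))$. No linearly constrained method with the same guarantee on its feasible set has worst-case degree below $E-3/2$ (Theorem~\ref{thm:lower}). This bound uses no complexity-theoretic hypothesis.
\end{enumerate}
If the disturbance set has the origin in its interior, the feasible set can also be made to contain that of~\cite{Sieber}, while keeping exponential ISS at some rate (Corollary~\ref{cor:merge}). The results are theoretical: the degree is large when $\rho$ is close to $\lambda$, and we make no claim about computation times.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:tree} introduces the parameterization, and Section~\ref{sec:rf} gives the MPC method and its guarantees. Section~\ref{sec:size} treats the offline design and the optimal size. Section~\ref{sec:examples} compares the method with~\cite{Sieber} on two examples, and Section~\ref{sec:concl} concludes. The Appendix gives the linear reformulation.

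\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& Definitions}

We write $\co$ for the convex hull, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. A polytope is a bounded polyhedron. A set $\mathcal A$ is symmetric if $\mathcal A=-\mathcal A$. The gauge of a polytope $\mathcal A$ with the origin in its interior is $x\mapsto\min\{s\ge0\mid x\in s\mathcal A\}$. It is positively homogeneous and subadditive. The size of an optimization problem is its number of scalar variables and constraints. Empty sums are zero.

\subsection{Problem Formulation}

As in~\cite{Sieber}, the system is
\begin{equation}\label{eq:sys}
x(k+1)=(A+\Delta_A)x(k)+(B+\Delta_B)u(k)+w(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, $w(k)\in\W$, and $(\Delta_A,\Delta_B)\in\mathcal D=\co\{(\Delta_A^d,\Delta_B^d)\mid d=1,\dots,n_D\}$. The pair $(\Delta_A,\Delta_B)$ is not measured and may change at every step. We put $A_d=A+\Delta_A^d$ and $B_d=B+\Delta_B^d$. The polytope $\W$ contains the origin and may have empty interior.

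The constraints are $(x(k),u(k))\in\Y=\X\times\U$. Here $\X$ and $\U$ are polytopes with the origin in their interiors, given by $n_x$ and $n_u$ inequalities. Their asymmetry is
\[
a=\min\{a'\ge1\mid -\Y\subseteq a'\Y\},
\]
so $a=1$ for symmetric constraints.

\begin{definition}[Contractive set]
Let $\lambda\in(0,1]$. A set $\Ss\subseteq\X$ is $\lambda$-contractive if for each $x\in\Ss$ there is $u\in\U$ with $A_dx+B_du+w\in\lambda\Ss$ for all $d$ and all $w\in\W$. The union of all such sets is the maximal $\lambda$-contractive set $\K_\lambda$.
\end{definition}

Convex hulls of $\lambda$-contractive sets are $\lambda$-contractive, so $\K_\lambda$ is convex. The set $\K_1$ is the maximal robust control invariant set. It contains every state from which some causal controller can guarantee the constraints.

To treat different descriptions of $\W$ together, we fix nonempty polytopes $\W^1,\dots,\W^{n_C}$, called \emph{cells}, with $\W=\co\bigcup_c\W^c$ and $0\in\W^1$. Each cell is a singleton or is given by at most $n_w$ inequalities. In the \emph{facet description}, which is the one used in~\cite{Sieber}, the only cell is $\W$. In the \emph{vertex description}, the cells are the singletons formed by the origin and the vertices of $\W$.

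A \emph{move} is a triple $\omega=(d,c,w)$ with $w\in\W^c$, and $(d,c)$ is its \emph{label}. A function of the moves $\omega_0,\dots,\omega_{i-1}$ is \emph{cellwise affine} if it is affine in $(w_0,\dots,w_{i-1})$ for each fixed sequence of labels. To \emph{mute} a move is to replace it by $(d,1,0)$.

\begin{definition}[Strategy]
Let $\vartheta=(\vartheta_i)_{i\ge0}$ be a sequence of nonnegative numbers, called disturbance \emph{shares}. A $(\lambda,\vartheta)$-strategy from $x$ is a sequence $y_i=(x_i,u_i)$, $i\ge0$, of cellwise affine functions of the first $i$ moves such that, for all moves,
\begin{equation}\label{eq:strategy}
x_0=x,\qquad y_i\in\Y,\qquad \lambda x_{i+1}=A_{d_i}x_i+B_{d_i}u_i+\vartheta_iw_i .
\end{equation}
If all shares equal one, we call it a $\lambda$-strategy. The set of states from which a $\lambda$-strategy exists is $\Ss_\lambda$.
\end{definition}

We call~\eqref{eq:sys} with its right-hand side divided by $\lambda$ the $\lambda$-scaled system.

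\begin{lemma}\label{lem:benchmark}
Let $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] $\Ss_\lambda$ is convex and contains all states $x_i$ of every $\lambda$-strategy. Moreover, $\Ss_\lambda\subseteq\K_\lambda$, with equality for the vertex description.
\item[(b)] For any cells, $\Ss_\lambda$ contains every state from which an affine controller, possibly time-varying and with memory, robustly keeps the $\lambda$-scaled system in $\Y$.
\item[(c)] For any cells, $\Ss_\lambda$ contains the feasible set of~\cite[(32)]{Sieber} posed for the $\lambda$-scaled system, whatever its horizon, auxiliary disturbance set, and terminal ingredients.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convex combinations of $\lambda$-strategies are $\lambda$-strategies. Fixing the first $i$ moves of a $\lambda$-strategy leaves a $\lambda$-strategy from $x_i$. Hence $A_dx_0+B_du_0+w\in\lambda\Ss_\lambda$ for $w$ in any cell, and by convexity for all $w\in\W$. So $\Ss_\lambda$ is $\lambda$-contractive. For singleton cells, every function of the labels is cellwise affine, so a strategy from $x\in\K_\lambda$ can be chosen step by step.

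(b) For fixed $d_0,d_1,\dots$, the closed-loop states and inputs are affine in the disturbances.

(c) We use the notation of~\cite{Sieber}. The proof of~\cite[Theorem~3]{Sieber} turns any feasible point at $x$ into a feasible point at any successor $x^+$. It does not use optimality. The new matrix variables depend only on the old matrix variables. The new vector variables are affine in the old ones and in $\bar w=(x^+-Ax-Bv_0-p_0)/\sigma_1$, with coefficients determined by the matrix variables. (If $\sigma_1=0$, take $\bar w=0$.) Iterating this map and applying $v_0$ at each step gives a controller as in (b).
\end{proof}

\begin{assumption}[Rate $\lambda$]\label{ass:rate}
For the given $\lambda\in(0,1)$, the origin is an interior point of $\Ss_\lambda$, and there is a $\lambda$-strategy from the origin with $u_0=0$.
\end{assumption}

For the vertex description, this says that $\K_\lambda$ is a neighborhood of the origin and $\W\subseteq\lambda\K_\lambda$. For any cells, it holds if some neighborhood of the origin is $\lambda$-contractive under a linear feedback.

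\begin{problem}\label{prob}
Given Assumption~\ref{ass:rate} and $\rho\in(\lambda,1)$, find a linearly constrained MPC problem of small size whose feasible set is $\rho$-contractive and contains $\Ss_\lambda$, and whose closed loop is ISS with respect to $w$.
\end{problem}

\section{Tree-based System Level Tube-MPC}\label{sec:tree}

We keep the filter idea of~\cite{Chen,Sieber}: part of each successor state is written as an element of a scaled auxiliary disturbance set $\bar\W$ and is then handled separately. We let the responses depend on the past labels, as in a scenario tree~\cite{Scokaert}. The auxiliary set is
\[
\bar\W=\co\{g_1,\dots,g_M\},\qquad G=[\,g_1\ \cdots\ g_M\,]\in\R^{n\times M}.
\]
We fix an intermediate rate $\beta\in(\lambda,\rho)$ and split the horizon as $N=N_0+T$, with $N_0,T\ge1$. Additive disturbances enter only in the first $N_0$ steps. In the remaining $T$ steps, the tree branches only over the model vertices.

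\begin{definition}[Plan]\label{def:plan}
Let $b\ge0$ be a \emph{budget}, and let $\vartheta$ be shares with $\vartheta_i=0$ for $i\ge N_0$. A $(b,\vartheta)$-plan consists of cellwise affine functions $x_i$ ($0\le i\le N$), $u_i$ ($0\le i<N$), and $\xi_i\in\R^M$ ($1\le i\le N$) of the first $i$ moves. They depend on a move $\omega_j$ with $j\ge N_0$ only through $d_j$. With $b_i=b-\sum_{j=1}^i\one^\top\xi_j$, they satisfy, for all moves and $i=0,\dots,N-1$,
\begin{subequations}\label{eq:plan}
\begin{align}
&\beta\,(x_{i+1}+G\xi_{i+1})=A_{d_i}x_i+B_{d_i}u_i+\vartheta_iw_i,\label{eq:plan-dyn}\\
&(x_i,u_i)\in b_i\Y,\qquad \xi_{i+1}\ge0,\\
&x_N=0,\qquad b_N\ge0 .
\end{align}
\end{subequations}
The pair $(x_0,u_0)$ is the \emph{root} of the plan, and we speak of a plan from $x_0$.
\end{definition}

For fixed labels, $x_i=z_i+\sum_j\Phi^e_{i,j}w_j$ and $u_i=v_i+\sum_j\Phi^\nu_{i,j}w_j$. Each node of the tree thus carries nominal variables and system responses. The filter term $G\xi_i$ lies in $(\one^\top\xi_i)\bar\W$, and its scaling is deducted from the budget. By the Appendix, \eqref{eq:plan} is a finite system of constraints that is jointly linear in the decision variables, $b$, and $\vartheta$. In particular, the roots of the $(b,\vartheta)$-plans form a polytope.

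We will superpose plans that start at different times, an idea also found in parameterized tube MPC~\cite{Rakovic}. Let $\chi_i=1$ for $i<N_0$ and $\chi_i=0$ otherwise.

\begin{lemma}\label{lem:ops}
\leavevmode
\begin{enumerate}
\item[(a)] A nonnegative linear combination of plans is a plan. Its root, budget, and shares are the same combination of the roots, budgets, and shares.
\item[(b)] Given a $(b,\vartheta)$-plan and a first move $\omega_0$, there is a plan from $x_1(\omega_0)$ with budget $b_1(\omega_0)$ and shares $(\vartheta_{i+1})_{i\ge0}$.
\item[(c)] Let $s>0$. The root of a $(b,s\chi)$-plan is also the root of a $(b,\vartheta)$-plan for every nonincreasing $\vartheta$ with $0\le\vartheta\le s\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All $b_i$ are nonnegative, and $b'\Y+b''\Y=(b'+b'')\Y$ for $b',b''\ge0$. The other conditions are linear and homogeneous.

(b) Fix $\omega_0$, lower all time indices by one, and append zeros. The appended step satisfies~\eqref{eq:plan-dyn} because $x_N=0$ and $\vartheta_N=0$.

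(c) For $t=0,\dots,N_0$, evaluate the plan with all moves $\omega_j$, $j\ge t$, muted. This gives a plan with the same root and budget, whose shares are $s$ for $i<t$ and zero otherwise. Combine these plans with weights $(\vartheta_{t-1}-\vartheta_t)/s$, where $\vartheta_{-1}=s$. The weights are nonnegative and sum to one. The resulting share at step $i$ is $\sum_{t=i+1}^{N_0}(\vartheta_{t-1}-\vartheta_t)=\vartheta_i$.
\end{proof}

\section{Recursively Feasible Tree-based SLTMPC}\label{sec:rf}

A shifted plan covers the disturbance for one step fewer than the original plan. Instead of repairing this with a robust invariant terminal set, we let the shares decrease along the horizon. After a shift, the missing shares are supplied by a small multiple of a plan from the origin. Put
\begin{equation}\label{eq:params}
q=\frac{\lambda}{\beta},\qquad p=\frac{\beta}{\rho},\qquad N_0=\Big\lceil\frac{\ln(1-q)}{\ln p}\Big\rceil,\qquad \bar\theta=\frac1{1-p^{N_0}},\qquad \theta_i=\bar\theta\,(1-p^{N_0-i})\,\chi_i .
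\end{equation}
The length $N_0$ depends only on the three rates. Since $p^{N_0}\le1-q$, we have $1<\bar\theta\le1/q$. The sequence $\theta$ is nonincreasing, and
\begin{equation}\label{eq:taper}
\theta_0=1,\qquad \theta_i=p\,\theta_{i+1}+(1-p)\,\bar\theta\chi_i\quad\text{for all } i\ge0 .
\end{equation}

The terminal conditions of~\cite{Sieber} are replaced by the following ones, which can be checked by linear programming. Theorem~\ref{thm:main} will show that they can be met whenever Assumption~\ref{ass:rate} holds.

\begin{assumption}\label{ass:design}
(a) The origin is an interior point of $\bar\W$, and there is a $(1,0)$-plan from each $g_j$. (b) The pair $(0,0)$ is the root of a $(1,\bar\theta\chi)$-plan.
\end{assumption}

Let $\Z\subseteq\Y$ be the polytope of roots of $(1,\theta)$-plans, and let $\Xf$ be its projection onto the state.

\begin{lemma}\label{lem:inv}
Under Assumption~\ref{ass:design}, $(0,0)\in\Z$, the origin is an interior point of $\Xf$, and
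\begin{equation}\label{eq:inv}
A_dx+B_du+w\in\rho\Xf\qquad\text{for all }(x,u)\in\Z,\ w\in\W,\ d=1,\dots,n_D .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi^j$ be the plan from $g_j$ and $\pi^\circ$ the plan from the origin in Assumption~\ref{ass:design}. Lemma~\ref{lem:ops}(c) applied to $\pi^\circ$ gives $(0,0)\in\Z$. The combination $p^{N_0}\pi^j+(1-p^{N_0})\pi^\circ$ is a $(1,\chi)$-plan from $p^{N_0}g_j$. Since $\theta\le\chi$, Lemma~\ref{lem:ops}(c) and convexity give $p^{N_0}\bar\W\subseteq\Xf$.

Now take a $(1,\theta)$-plan with root $(x,u)$ and fix a move $\omega_0=(d,c,w)$. Then $x_1$, $\xi_1$, and $b_1$ are constants. Let $\pi^+$ be the shifted plan from Lemma~\ref{lem:ops}(b), and form the candidate
\[
\hat\pi=p\,\pi^++p\sum_{j=1}^M(\xi_1)_j\,\pi^j+(1-p)\,\pi^\circ .
\]
By Lemma~\ref{lem:ops}(a), it is a plan with budget $p(b_1+\one^\top\xi_1)+1-p=1$. Its shares are $\theta$ by~\eqref{eq:taper}. By~\eqref{eq:plan-dyn} and $\theta_0=1$, it starts from
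\[
p\,(x_1+G\xi_1)=(A_dx+B_du+w)/\rho .
\]
This proves~\eqref{eq:inv} for $w$ in a cell, and convexity of $\Xf$ extends it to $\W$.
\end{proof}

Let $V$ be the gauge of $\Xf$. For $s\ge0$, a state lies in $s\Xf$ exactly when there is an $(s,s\theta)$-plan from it. Hence $V(x)$ is the value of a linear program. At time $k$, the controller computes $V(x(k))$, solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{u}\quad& J(x(k),u)\\
\text{s.t.}\quad&(x(k),u)\in\Z,\label{eq:mpc-safe}\\
&A_dx(k)+B_du\in\rho\,V(x(k))\,\Xf,\qquad d=1,\dots,n_D,\label{eq:mpc-dec}
\end{align}
\end{subequations}
and applies $u(k)=u$. Each of the $n_D+1$ memberships is represented by a plan, so no projection is ever computed. The cost $J$ is any continuous function that is convex in $u$. Constraint~\eqref{eq:mpc-dec} is a contraction constraint in the spirit of~\cite{Kothare}.

\subsection{Theoretical Guarantees}

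We first establish the closed-loop properties, and then bound the feasible set and the problem size.

\begin{theorem}\label{thm:iss}
Let Assumption~\ref{ass:design} hold. Then~\eqref{eq:mpc} is feasible exactly when $x(k)\in\Xf$. Let $x(0)\in\Xf$, and apply any feasible input of~\eqref{eq:mpc} at each step. For all admissible disturbance and model sequences, the problem stays feasible, $(x(k),u(k))\in\Y$, and
\begin{equation}\label{eq:lyap}
V(x(k+1))\le\rho\,V(x(k))+V(w(k)).
\end{equation}
If $\Xf$ lies between the Euclidean balls of radii $r$ and $R$ about the origin, then
\begin{equation}\label{eq:iss}
\|x(k)\|\le\frac Rr\Big(\rho^k\|x(0)\|+\sum_{j=0}^{k-1}\rho^{k-1-j}\|w(j)\|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Constraint~\eqref{eq:mpc-safe} forces $x(k)\in\Xf$. Conversely, let $x\in\Xf$ and $s=V(x)\le1$. There is $u$ with $(x,u)\in s\Z$. Since $\Z$ is convex and contains the origin, $s\Z\subseteq\Z$. Scaling~\eqref{eq:inv} with $w=0$ gives $A_dx+B_du\in\rho s\Xf$. So $u$ is feasible.

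For any feasible input, \eqref{eq:mpc-safe} gives $(x(k),u(k))\in\Y$. The vector $x(k+1)-w(k)$ is a convex combination of the vectors $A_dx(k)+B_du(k)$. Thus~\eqref{eq:inv} gives $x(k+1)\in\rho\Xf\subseteq\Xf$, and~\eqref{eq:mpc-dec} gives $V(x(k+1)-w(k))\le\rho V(x(k))$. Subadditivity yields~\eqref{eq:lyap}. Iterating and using $\|x\|/R\le V(x)\le\|x\|/r$ yields~\eqref{eq:iss}.
\end{proof}

To show that $\Xf$ is large, we convert infinite strategies into plans. The next lemma uses the gap between $\lambda$ and $\beta$ twice: up to time $t$ to tolerate larger disturbances, and afterwards to shrink the state.

\begin{lemma}\label{lem:refill}
Let Assumption~\ref{ass:rate} hold, let $\beta\in(\lambda,1)$ be arbitrary, and put $q=\lambda/\beta$. Let $x\in\Ss_\lambda$ and $t\in\{0,1,\dots,\infty\}$. There is a $(\beta,\vartheta)$-strategy from $x$ with $\vartheta_i=1/q$ for $i<t$ and $\vartheta_i=0$ for $i\ge t$. It depends on the moves $\omega_j$, $j\ge t$, only through $d_j$, and
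\[
x_i\in q^{i-t}\Ss_\lambda,\qquad y_i\in q^{i-t}\Y\qquad\text{for } i\ge t .
\]
If $x=0$, it can be chosen with $u_0=0$.
\end{lemma}

\begin{proof}
Let $y^\circ$ be the strategy in Assumption~\ref{ass:rate}. Let $y^x$ be a $\lambda$-strategy from $x$, with $y^x=y^\circ$ if $x=0$. Let $\tilde\omega_j$ be $\omega_j$ for $j<t$ and the muted move otherwise. Define
\[
y_i=q^i\,y^x_i(\tilde\omega_0,\dots,\tilde\omega_{i-1})+(1-q)\sum_{j=0}^{\min\{i,t\}-1}q^{i-1-j}\,y^\circ_{i-j}(\tilde\omega_j,\dots,\tilde\omega_{i-1}).
\]
These functions are cellwise affine, and the weights sum to $q^{i-\min\{i,t\}}$. The stated inclusions and $y_i\in\Y$ follow from Lemma~\ref{lem:benchmark}(a) and convexity.

It remains to check the dynamics. From step $i$ to step $i+1$, each existing weight is multiplied by $q$, and $\beta q=\lambda$. For $i<t$, the existing terms therefore contribute $A_{d_i}x_i+B_{d_i}u_i+w_i$ to $\beta x_{i+1}$. Since $y_0^\circ=0$, the new term $j=i$ contributes $\beta(1-q)w_i/\lambda=(1/q-1)w_i$. The total share is $1/q$. For $i\ge t$, there is no new term and the move is muted, so the share is zero.
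\end{proof}

We say that $G$ has \emph{ratio} $\kappa$ if there is a map $\zeta:\Ss_\lambda\to\R^M$ with
\begin{equation}\label{eq:ratio}
\zeta(x)\ge0,\qquad G\zeta(x)=x,\qquad \one^\top\zeta(x)\le\kappa .
\end{equation}
The map must be affine, except that any map is allowed for the vertex description.

\begin{lemma}\label{lem:cover}
Let Assumption~\ref{ass:rate} hold, let $G$ have ratio $\kappa$, and let $q^T\kappa\le1$. Then Assumption~\ref{ass:design}(b) holds and $\Ss_\lambda\subseteq\Xf$.
\end{lemma}

\begin{proof}
For $x\in\Ss_\lambda$, take the strategy of Lemma~\ref{lem:refill} with $t=N_0$, so that $x_N\in q^T\Ss_\lambda$. Keep $y_i$ and set $\xi_i=0$ for $i<N$. Set $\xi_N=q^T\zeta(q^{-T}x_N)$, and then replace $x_N$ by zero. The function $\xi_N$ is cellwise affine, and $\one^\top\xi_N\le q^T\kappa\le1$. The result is a $(1,\chi/q)$-plan from $x$, with root $(0,0)$ if $x=0$. Since $\theta\le\bar\theta\chi\le\chi/q$, both claims follow from Lemma~\ref{lem:ops}(c).
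\end{proof}

The tail length $T$ thus needs to be only logarithmic in $\kappa$. A suitable auxiliary set makes $\kappa$ independent of the dynamics and of the shape of $\Ss_\lambda$.

\begin{lemma}\label{lem:john}
Let Assumption~\ref{ass:rate} hold. Put $\kappa=a\sqrt n$ for the vertex description and $\kappa=an$ otherwise, and let $q^T\kappa\le1$. There is a matrix $G$ with $M\le n(n+1)$ columns that has ratio $\kappa$ and satisfies Assumption~\ref{ass:design}(a).
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure of $\co(\Ss_\lambda\cup-\Ss_\lambda)$, which is a symmetric convex body. Use the inner product whose unit ball is the minimum-volume ellipsoid containing $\mathcal C$. By John's theorem~\cite{John,Ball}, there are at most $n(n+1)/2$ unit vectors $h_j\in\mathcal C$ and weights $\gamma_j>0$ with
\[
\sum_j\gamma_j=n,\qquad x=\sum_j\gamma_j\langle x,h_j\rangle h_j\quad\text{for all }x\in\R^n .
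\]
Let the columns of $G$ be the vectors $\pm h_j/a$. They span $\R^n$, so the origin is an interior point of $\bar\W$.

For $x\in\mathcal C$, give the column $\pm h_j/a$ the coefficient $a\gamma_j(1\pm\langle x,h_j\rangle)/2$. These coefficients are affine in $x$, are nonnegative, represent $x$, and sum to $an$. For the vertex description, use $a\gamma_j\max\{0,\pm\langle x,h_j\rangle\}$ instead. These coefficients also represent $x$, and their sum is
\[
a\sum_j\gamma_j|\langle x,h_j\rangle|\le a\sqrt n\,\Big(\sum_j\gamma_j\langle x,h_j\rangle^2\Big)^{1/2}=a\sqrt{n\,\langle x,x\rangle}\le a\sqrt n .
\]
In both cases we have a map $\zeta$ satisfying~\eqref{eq:ratio} on all of $\mathcal C$.

For $x\in\Ss_\lambda$, take the strategy of Lemma~\ref{lem:refill} with $t=0$ and multiply it by $\pm1/a$. Its values stay in $\Y$ by the definition of $a$, and its state at step $N$ lies in $q^T\mathcal C$. Terminating it as in the proof of Lemma~\ref{lem:cover} gives a $(1,0)$-plan from $\pm x/a$. The states admitting a $(1,0)$-plan form a polytope. This polytope therefore contains $\mathcal C/a$, and hence every column of $G$.
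\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:rate} hold, and let $\lambda<\beta<\rho<1$. Put $\kappa=a\sqrt n$ for the vertex description and $\kappa=an$ otherwise. Choose $N_0$ by~\eqref{eq:params} and $T=\max\{1,\lceil\ln\kappa/\ln(\beta/\lambda)\rceil\}$. Then there is a matrix $G$ for which the following hold.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:design} is satisfied. Hence~\eqref{eq:mpc} is recursively feasible, and the closed loop satisfies the constraints and the exponential ISS estimate~\eqref{eq:iss}.
\item[(ii)] The feasible set is $\rho$-contractive, and $\Ss_\lambda\subseteq\Xf\subseteq\K_\rho$. In particular, $\K_\lambda\subseteq\Xf$ for the vertex description.
\item[(iii)] Problem~\eqref{eq:mpc} and the linear program for $V$ have size
\begin{equation}\label{eq:size}
O\Big(n_D^2\,N\,P\,(n^2+n_x+n_u)\,(n_Cn_D)^{N_0}\,\kappa^{\ln n_D/\ln(\beta/\lambda)}\Big),
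\end{equation}
where $P=1$ for the vertex description and $P=N_0(n+n_w)$ otherwise. For fixed $\lambda,\beta,\rho$, and $n_D$, this is polynomial in $n,n_x,n_u,n_w,n_C$, and $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The choice of $T$ gives $q^T\kappa\le1$. Take $G$ from Lemma~\ref{lem:john}. Lemma~\ref{lem:cover} supplies Assumption~\ref{ass:design}(b) and $\Ss_\lambda\subseteq\Xf$. Theorem~\ref{thm:iss} gives (i), and~\eqref{eq:inv} completes (ii).

A plan has at most $(N+1)(n_Cn_D)^{N_0}n_D^T$ nodes. By the Appendix and $M\le n(n+1)$, each node contributes $O(P(n^2+n_x+n_u))$ variables and constraints. Problem~\eqref{eq:mpc} contains $n_D+1$ plans, and $n_D^T\le n_D\,\kappa^{\ln n_D/\ln(\beta/\lambda)}$. This proves (iii).
\end{proof}

The next two corollaries compare $\Xf$ with sets that have no contraction margin.

\begin{corollary}\label{cor:eps}
Let Assumption~\ref{ass:rate} hold at some rate $\lambda_0$. There is a constant $c_1>0$, depending on the system and the cells, such that for every $\varepsilon\in(0,1)$, Assumption~\ref{ass:rate} holds at $\lambda=1-c_1\varepsilon$ and $(1-\varepsilon)\Ss_1\subseteq\Ss_\lambda$. For this $\lambda$, the feasible set in Theorem~\ref{thm:main} contains $1-\varepsilon$ times the feasible set of every design of~\cite[(32)]{Sieber}. For the vertex description, it contains $(1-\varepsilon)\K_1$.
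\end{corollary}

\begin{proof}
Put $\lambda_1=(1+\lambda_0)/2$ and $q_1=\lambda_0/\lambda_1<1$. Let $\lambda\in[\lambda_1,1)$ and $q_0=\lambda_0/\lambda\le q_1$. We use Lemma~\ref{lem:refill} with $(\lambda_0,\lambda)$ in place of $(\lambda,\beta)$.

With $t=\infty$, it gives a strategy of rate $\lambda$ and constant share $1/q_0$ from each point of $\Ss_{\lambda_0}$. Let $y^\circ$ be the one from the origin, with $u_0=0$. Combining each strategy with its fully muted copy, with weights $q_0$ and $1-q_0$, gives a $\lambda$-strategy. So Assumption~\ref{ass:rate} holds at $\lambda$.

Next apply the lemma with $t=0$ to small fixed multiples of the coordinate vectors, and rescale. This gives matrices $P_i(d_0,\dots,d_{i-1})\in\R^{(n+m)\times n}$ whose columns obey the dynamics in~\eqref{eq:strategy} with zero shares. The state block of $P_0$ is the identity, and $P_i\X\subseteq c_0q_0^i\Y$ for a constant $c_0>0$ independent of $\lambda$.

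Given a $1$-strategy $y_i=(x_i,u_i)$ from $x$, define the cellwise affine functions
\[
y_i'=(1-\varepsilon)y_i+\varepsilon q_0\,y_i^\circ+(1-\varepsilon)\Big(\frac1\lambda-1\Big)\sum_{j=1}^iP_{i-j}(d_j,\dots,d_{i-1})\,x_j .
\]
In $\lambda x'_{i+1}$, the first term and the summand $j=i+1$ add up to $(1-\varepsilon)x_{i+1}$, which carries the share $1-\varepsilon$. The second term carries the share $\varepsilon$. Hence $\lambda x'_{i+1}=A_{d_i}x_i'+B_{d_i}u_i'+w_i$, and $x_0'=(1-\varepsilon)x$. Moreover,
\[
y_i'\in\Big(1-\varepsilon(1-q_1)+\frac{c_0(1/\lambda-1)}{1-q_1}\Big)\Y .
\]
Take $c_1=\min\{1-\lambda_1,(1-q_1)^2/(2c_0)\}$ and $\lambda=1-c_1\varepsilon$. Then $1/\lambda-1\le2c_1\varepsilon$, so the factor is at most one and $y'$ is a $\lambda$-strategy. The remaining claims follow from Lemma~\ref{lem:benchmark} at rate one.
\end{proof}

\begin{corollary}\label{cor:merge}
Let Assumption~\ref{ass:design} hold, and let the origin be an interior point of $\W$. Let $\X_0\neq\emptyset$ be the feasible set of any design of~\cite[(32)]{Sieber}. There is a linearly constrained problem of the form~\eqref{eq:mpc} with feasible set $\hat\X=\co(\Xf\cup\X_0)$ that is recursively feasible and satisfies an estimate~\eqref{eq:iss} with some rate $\hat\rho<1$. Its size is of the order of the size of~\eqref{eq:mpc} plus $n_D$ times that of~\cite[(32)]{Sieber}.
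\end{corollary}

\begin{proof}
Let $\Z_0\subseteq\Y$ be the polytope of feasible initial state--input pairs of~\cite[(32)]{Sieber}, and let $\hat\Z=\co(\Z\cup\Z_0)$. This set is the union of $s\Z+(1-s)\Z_0$ over $s\in[0,1]$. It is described linearly by multiplying the constant terms of the two constraint systems by $s$ and $1-s$.

By~\eqref{eq:inv}, the candidate recalled in the proof of Lemma~\ref{lem:benchmark}(c), and convexity, $A_dx+B_du+\W\subseteq\hat\X$ for all $(x,u)\in\hat\Z$. Choose $\hat\rho\in(0,1)$ with $(1-\hat\rho)\hat\X\subseteq\W$. Comparing support functions gives $A_dx+B_du\in\hat\rho\hat\X$. These two inclusions can replace~\eqref{eq:inv} in the proof of Theorem~\ref{thm:iss}, which then applies to $\hat\Z$, $\hat\X$, and $\hat\rho$.
\end{proof}

\section{Computational Complexity}\label{sec:size}

Two questions remain about Theorem~\ref{thm:main}: how to compute a suitable $G$, and whether the exponent in~\eqref{eq:size} can be reduced. Table~\ref{tab} lists the available designs.

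\begin{table}[ht]
\centering
\caption{Designs for~\eqref{eq:mpc} under Assumption~\ref{ass:rate}. The size is given by~\eqref{eq:size} with the listed $\kappa$.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Description of $\W$ & Choice of $G$ & $\Xf$ contains & $\kappa$\\
\midrule
Vertices & Lemma~\ref{lem:john} (existence) & $\K_\lambda$ & $a\sqrt n$\\
Vertices & Proposition~\ref{prop:offline} (linear programs) & $\K_\lambda$ & $2an$\\
Facets & Lemma~\ref{lem:john} (existence) & $\Ss_\lambda$ & $an$\\
Facets & Proposition~\ref{prop:offline} (linear programs) & $\Ss_\lambda$ & $2an$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Offline Design: Compute the Auxiliary Disturbance Set}

Lemma~\ref{lem:john} refers to the unknown set $\Ss_\lambda$. The following procedure uses only the problem data, at the price of a larger ratio. It is a dual form of the determinant-doubling construction of barycentric spanners~\cite{Awerbuch}.

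For an invertible $Q\in\R^{n\times n}$, let $\Omega(Q)=\{x\mid\|Qx\|_\infty\le1\}$. Let $\mathcal P(Q)$ be the set of states $x_0$ for which there are inputs $u_i(d_0,\dots,d_{i-1})$ such that, for all $d_0,\dots,d_{T-1}$,
\[
\lambda x_{i+1}=A_{d_i}x_i+B_{d_i}u_i,\qquad (x_i,u_i)\in\Y\cap-\Y\quad(i<T),\qquad x_T\in\Omega(Q).
\]
This symmetric polytope is described by a linear system of size $O(Tn_D^T(n_x+n_u))$. The procedure is as follows.
\begin{enumerate}
\item Choose $R$ with $\X\subseteq[-R,R]^n$, and set $Q=I/R$.
\item Let $e_1,\dots,e_n$ be the columns of $Q^{-1}$. If $e_j/2\in\mathcal P(Q)$ for all $j$, return $G=\frac12[\,Q^{-1}\ \ {-Q^{-1}}\,]$.
\item Otherwise take $j$ with $e_j/2\notin\mathcal P(Q)$. By linear programming duality, find $h$ with $|h^\top x|\le1$ on $\mathcal P(Q)$ and $h^\top e_j>2$. Replace row $j$ of $Q$ by $h^\top$, and go to step~2.
\end{enumerate}

\begin{proposition}\label{prop:offline}
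Let Assumption~\ref{ass:rate} hold, let $[-r,r]^n\subseteq\Ss_\lambda$ with $r>0$, and choose $T$ as in Theorem~\ref{thm:main} with $\kappa=2an$. The procedure stops after at most $n\log_2(aR/r)$ row replacements. Statements (i)--(iii) of Theorem~\ref{thm:main} hold for the returned $G$ with $\kappa=2an$.
\end{proposition}

\begin{proof}
Initially $\Ss_\lambda/a\subseteq\Omega(Q)$. Whenever this holds, muting a $\lambda$-strategy and dividing it by $a$ shows that $\Ss_\lambda/a\subseteq\mathcal P(Q)$. So $\mathcal P(Q)$ has nonempty interior, the vector $h$ in step~3 exists, and the replacement preserves $\Ss_\lambda/a\subseteq\Omega(Q)$. Each replacement multiplies $|\det Q|$ by $h^\top e_j>2$. The volume of $\Omega(Q)$ starts at $(2R)^n$ and never falls below $(2r/a)^n$, which bounds the number of replacements.

At termination, the origin is an interior point of $\bar\W$. For $z\in\Omega(Q)$, let $\zeta_0(z)$ be the vector obtained by stacking $\one+Qz$ and $\one-Qz$. Then $\zeta_0(z)\ge0$, $G\zeta_0(z)=z$, and $\one^\top\zeta_0(z)=2n$. The affine map $\zeta(x)=a\zeta_0(x/a)$ shows that $G$ has ratio $2an$.

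Each column of $G$ lies in $\mathcal P(Q)$. Multiply the corresponding $(x_i,u_i)$, $i<T$, by $q^i$, put $\xi_T=q^T\zeta_0(x_T)$, and set all other plan variables to zero. Since $2nq^T\le1$, this is a $(1,0)$-plan. So Assumption~\ref{ass:design}(a) holds, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Optimality of the Problem Size}

Throughout this subsection, $n_D\ge2$ and the rates $\lambda<\rho$ are fixed, $n\to\infty$, and
\[
E=\frac{\ln n_D}{2\ln(\rho/\lambda)} .
\]

\begin{corollary}\label{cor:upper}
Let $\rho<1$. Consider systems that satisfy Assumption~\ref{ass:rate} in the vertex description, with $n_C$ fixed, $\Y$ symmetric, and $n_x+n_u=O(n^2)$. Then statements (i) and (ii) of Theorem~\ref{thm:main} can be achieved with size at most $n^{E+2+o(1)}$.
\end{corollary}

\begin{proof}
For large $n$, take $\beta=\rho\exp(-1/\sqrt{\ln n})$. Then $q\to\lambda/\rho$, $N_0=O(\sqrt{\ln n})$, and $N=O(\ln n)$. In~\eqref{eq:size}, we have $N(n_Cn_D)^{N_0}=n^{o(1)}$. With $\kappa=\sqrt n$, the last factor is $n^{E+o(1)}$.
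\end{proof}

If the constraints of an MPC problem are jointly linear in the state and the decision variables, its feasible set is a projection of a polyhedron, whatever the cost. This is true of~\cite[(32)]{Sieber}. The set $\Xf$ is likewise a projection of the polyhedron of plans. The next theorem shows that, among all such descriptions, the exponent in Corollary~\ref{cor:upper} is optimal up to an additive constant of at most $7/2$.

\begin{theorem}\label{thm:lower}
Let $0<\lambda<\rho\le1$ and $n_D\ge2$. For every sufficiently large $n$, there is a system~\eqref{eq:sys} with $n$ states, $n_D$ model vertices, $\W=\{0\}$, $\X=[-1,1]^n$, and $\U=[-1,1]$ that satisfies Assumption~\ref{ass:rate} and has the following property. If a polyhedron has a projection $\mathcal F$ with $\K_\lambda\subseteq\mathcal F\subseteq\K_\rho$, then any description of that polyhedron has at least $n^{E-3/2-o(1)}$ inequalities.
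\end{theorem}

The proof factorizes slacks as in~\cite{Yannakakis,Braun} and separates flat from peaked factors as in~\cite{Chan,Fawzi}. To control the flat factors, we use the following consequence of the restricted isometry theorem for bounded orthonormal systems~\cite[Theorem~12.31]{Foucart}.

\medskip\noindent\textbf{Fact.} \emph{There is an absolute constant $C_0$ with the following property. Let $\psi_1,\dots,\psi_L$, $L\ge2$, be real orthonormal functions on a probability space with $|\psi_\tau|\le1$. Let $r\le L$ and $\ell\ge C_0r\ln^4L$ be positive integers. Let $v_\tau\in\R^\ell$ list the values of $\psi_\tau$ at $\ell$ independent sample points. With positive probability,}
\begin{equation}\label{eq:rip}
\Big\|\sum_\tau z_\tau v_\tau\Big\|^2\le2\ell\,\|z\|^2\qquad\text{\emph{for all $z\in\R^L$ with at most $r$ nonzero entries.}}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
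The claim is trivial for $E\le3/2$, so let $E>3/2$. Put
\begin{gather*}
H=\Big\lfloor\frac{\ln(\sqrt n/\ln^4n)}{\ln(\rho/\lambda)}\Big\rfloor,\qquad L=n_D^H,\qquad K=(\rho/\lambda)^H,\qquad \ell=\Big\lfloor\frac{n-1}{H}\Big\rfloor,\\
r=\Big\lfloor\frac{\ell}{C_0\ln^4L}\Big\rfloor,\qquad \eta=\sqrt{2\ln(8\ell L)},\qquad \gamma=\frac1{\eta\sqrt\ell}.
\end{gather*}
Then
\begin{equation}\label{eq:orders}
L=n^{E-o(1)},\qquad K\le\frac{\sqrt n}{\ln^4n},\qquad r=\Theta\Big(\frac n{\ln^5n}\Big),\qquad \eta^2=\Theta(\ln n),
\end{equation}
and $1\le r\le L$ for large $n$.

\emph{Step 1: The system.} Let $\varphi_i(d)$, for $0\le i<H$ and $1\le d\le n_D$, be independent uniform signs. For a word $\tau=(d_0,\dots,d_{H-1})$, put $\psi_\tau=\prod_i\varphi_i(d_i)$. Different words use different sets of signs, so these $L$ functions are orthonormal. By the Fact, we can fix $\ell$ samples $\varphi^1,\dots,\varphi^\ell$ for which the vectors $v_\tau\in\{\pm1\}^\ell$ satisfy~\eqref{eq:rip}. Let $D_i(d)=\operatorname{diag}(\varphi_i^1(d),\dots,\varphi_i^\ell(d))$.

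Split the state into blocks $x^0,\dots,x^{H-1}\in\R^\ell$, a scalar $x^H$, and $n-H\ell-1$ further coordinates. Let $B_d=0$, and let $A_d$ act by
\[
(x^{i+1})^+=\lambda D_i(d)x^i\quad(0\le i\le H-2),\qquad (x^H)^+=\lambda\gamma\,\one^\top D_{H-1}(d)x^{H-1},
\]
with all other successor coordinates equal to zero. Every product of $H+1$ of these matrices vanishes, so Assumption~\ref{ass:rate} holds.

For $h\in\R^\ell$, let $\iota(h)$ be the state with $x^0=h$ and all other coordinates zero. Along the word $\tau$, it reaches $x^H=\lambda^H\gamma v_\tau^\top h$. Before that, the $\lambda$-scaled system only moves $h$ between blocks and changes signs. Consequently,
\begin{align}
h\in\{\pm1\}^\ell\ \text{ and }\ \max_\tau\gamma|v_\tau^\top h|\le1\quad&\Longrightarrow\quad\iota(h)\in\K_\lambda,\label{eq:inner}\\
\iota(h)\in\K_\rho\quad&\Longrightarrow\quad\max_\tau\gamma|v_\tau^\top h|\le K.\label{eq:outer}
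\end{align}

\emph{Step 2: Factorization.} Let $\mathcal F$ be as in the theorem, described with $s$ inequalities. If $s\ge L$, we are done, so assume $s+1\le L$. Index the $2L$ vectors $\pm v_\tau$ as $v_j$, write $\mathbb E_j$ for the uniform average over $j$, and put $f_h(j)=\gamma v_j^\top h$. Then $\mathbb E_jf_h=0$.

The set $\{h\mid\iota(h)\in\mathcal F\}$ is the projection of a nonempty polyhedron with $s$ inequalities and some equalities. By~\eqref{eq:outer}, each inequality $f_h(j)\le K$ is valid on this polyhedron. By Farkas' lemma, its slack is a nonnegative combination of the $s$ slacks and the constant one. Therefore
\begin{equation}\label{eq:factor}
K-f_h(j)=\sum_i\alpha_i(h)\,\mu_i(j)\qquad\text{whenever }\iota(h)\in\mathcal F,
\end{equation}
with at most $s+1$ terms, $\alpha_i(h)\ge0$, and functions $\mu_i\ge0$ that do not depend on $h$. Discard the zero functions and rescale so that $\mathbb E_j\mu_i=1$. Put $m_i=\mathbb E_j[\mu_i(j)v_j]$. Averaging~\eqref{eq:factor}, first as it stands and then after multiplication by $f_h$, gives
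\begin{equation}\label{eq:moments}
\sum_i\alpha_i(h)=K,\qquad \mathbb E_jf_h^2=-\sum_i\alpha_i(h)\,\gamma\,m_i^\top h .
\end{equation}

Call $i$ \emph{flat} if $\max_j\mu_i(j)\le2L/r$. In that case the probability vector $\mu_i/(2L)$ has entries at most $1/r$. It is therefore a convex combination of uniform distributions on sets of $r$ indices. Under such a distribution, the mean of $v_j$ is a combination of at most $r$ vectors $v_\tau$ with coefficients $\pm1/r$. Thus~\eqref{eq:rip} gives
\begin{equation}\label{eq:flat}
\|m_i\|\le\sqrt{2\ell/r}\qquad\text{for flat } i .
\end{equation}

\emph{Step 3: Choice of the state.} Let $h$ be uniform on $\{\pm1\}^\ell$. For a fixed vector $v$, Hoeffding's inequality bounds the probability of $|v^\top h|>\eta\|v\|$ by $2e^{-\eta^2/2}=1/(4\ell L)$. Call $h$ \emph{good} if $|v^\top h|\le\eta\|v\|$ for all $v=v_\tau$ and all $v=m_i$ with $i$ flat. There are at most $2L$ such vectors, so $h$ fails to be good with probability at most $1/(2\ell)$.

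The expectation of $\mathbb E_jf_h^2$ over $h$ is $\gamma^2\ell=\eta^{-2}$, and $\mathbb E_jf_h^2\le\gamma^2\ell^2=\ell\eta^{-2}$ for every $h$. The vectors that are not good thus contribute at most $\eta^{-2}/2$ to this expectation. Hence some good $h$ has $\mathbb E_jf_h^2\ge\eta^{-2}/2$. For this $h$ we have $|f_h|\le1$, so $\iota(h)\in\K_\lambda\subseteq\mathcal F$ by~\eqref{eq:inner}.

\emph{Step 4: Counting.} By~\eqref{eq:flat} and goodness, $\gamma|m_i^\top h|\le\sqrt{2/r}$ for flat $i$. For any other $i$, we have $\gamma|m_i^\top h|=|\mathbb E_j[\mu_if_h]|\le1$. Evaluating~\eqref{eq:factor} where this $\mu_i$ is largest also gives $\alpha_i(h)\le(K+1)r/(2L)$. Now~\eqref{eq:moments} yields
\[
\frac1{2\eta^2}\le K\sqrt{\frac2r}+(s+1)\,\frac{(K+1)\,r}{2L}.
\]
By~\eqref{eq:orders}, $K\sqrt{2/r}=O(\ln^{-3/2}n)$, which is at most $1/(4\eta^2)$ for large $n$. Therefore
\[
s+1\ge\frac{L}{2\eta^2(K+1)\,r}\ge n^{E-3/2-o(1)}.\qedhere
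\]
\end{proof}

\begin{remark}
The case $\rho=1$ covers every recursively feasible, linearly constrained MPC method that enforces the constraints, since its feasible set lies in $\K_1$. As $\lambda\to1$, the exponent $E$ is unbounded. Such a method therefore cannot always cover $\K_\lambda$ with a polynomial size whose degree is independent of $\lambda$, even for two model vertices. The theorem makes no statement about semidefinite or nonconvex constraints.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples show that the gains over~\cite{Sieber} in stability and in feasibility are both strict.

\subsection{Scalar Integrator}

Let $A=B=1$, $\mathcal D=\{0\}$, $\W=[-1,1]$, and $\X=\U=[-10,10]$. In~\cite[(32)]{Sieber}, and in the notation of that paper, take any horizon, $\bar\W=\Z_f=[-1,1]$, $K_f=-1$, $l(x,u)=x^2+u^2$, and $l_f(x)=2x^2$. These choices satisfy the assumptions made there.

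For $|x|\le9$, set $\sigma=|x|+1$, $\boldsymbol\Phi^{\mathbf e}=\boldsymbol\Sigma=\sigma I$, $\boldsymbol\Phi^{\boldsymbol\nu}=-\sigma I$, $z_0=x$, and $p_0=-x$, with all other variables zero. This point is feasible and has cost $x^2$. Every feasible point costs at least $x^2+v_0^2$, so every optimizer has $v_0=0$. With $w\equiv0$, the state therefore stays at $x$ forever. This does not contradict~\cite[Theorem~4]{Sieber}, because the auxiliary disturbance $\bar w=x/\sigma$ does not vanish for $x\neq0$.

The feedback $u=-x$ shows that Assumption~\ref{ass:rate} holds with $\lambda=0.1$ and $\Ss_\lambda=\X$. For any $\rho\in(0.1,1)$, the controller of Theorem~\ref{thm:main} is feasible on all of $\X$ and gives $|x(k+1)|\le\rho|x(k)|+|w(k)|$.

\subsection{A System that Requires Nonlinear Feedback}

This example rests on the known suboptimality of affine policies~\cite{Bertsimas}. The state is $(x,z)\in\R^2\times\R^3$, with coordinates denoted by superscripts, and
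\[
x^+=w,\qquad z^+=(x^1,x^2,u),\qquad \|w\|_1\le1 .
\]
The constraints are $\|x\|_1\le2$, $|u|\le1$, $|z^1|-z^3\le0.8$, and $|z^2|+z^3\le0.8$.

Let $\Ss$ be the part of $\X$ where $\|x\|_1\le1.25$, and apply $u=(|x^1|-|x^2|)/2$. On $\Ss$ we have $|u|\le0.625$, and the two constrained expressions in $z^+$ both equal $\|x\|_1/2\le0.625\le0.8^2$. Thus $\Ss$ is $0.8$-contractive, and Assumption~\ref{ass:rate} holds for the vertex description. Theorem~\ref{thm:main} gives a recursively feasible and exponentially ISS controller whose feasible set contains $\Ss$.

In the facet description, $u_1$ is an affine function of $w_0$. Let $\bar u$ be its value at $w_0=0$. Averaging the constraints at step two over $w_0=(\pm1,0)$ gives $\bar u\ge0.2$. Averaging them over $w_0=(0,\pm1)$ gives $\bar u\le-0.2$. So $\Ss_1$ is empty in this description. By Lemma~\ref{lem:benchmark}(c), problem~\cite[(32)]{Sieber} is infeasible at every state, for every design.

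\section{Conclusions}\label{sec:concl}

We combined a disturbance filter with a scenario tree and with disturbance shares that decrease along the horizon. Under a contraction margin, the resulting MPC method is recursively feasible and exponentially ISS with respect to the physical disturbance. For fixed rates and a fixed number of model vertices, it has polynomial size. It covers the maximal contractive set when the disturbance set is given by vertices, and the disturbance-affine counterpart of that set when it is given by facets. In the setting of Corollary~\ref{cor:upper}, its size exponent is optimal among linear formulations up to an additive constant.

Two gaps remain. The auxiliary set that attains the exponent $E$ is only shown to exist, and the one we compute by linear programming doubles this term. We also do not know whether the dependence on the number of disturbance vertices is optimal.

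\appendix
\section{Implementation Details}

A node of depth $i$ is a sequence of $i$ labels in which the cell index is omitted from step $N_0$ onward. Write $\Y=\{y\mid H_yy\le\one\}$. Since~\eqref{eq:plan} enforces $b_i\ge b_N\ge0$, the condition $(x_i,u_i)\in b_i\Y$ is equivalent to $H_y(x_i,u_i)\le b_i\one$. Write each equality in~\eqref{eq:plan} as two inequalities, and attach~\eqref{eq:plan-dyn} to the node of depth $i+1$. Boundedness of $\X$ and $\U$ implies $n<n_x$ and $m<n_u$. Each node therefore carries $O(M+n_x+n_u)$ scalar functions and scalar inequalities.

For the vertex description, the labels determine the disturbances. Each scalar function is then a single variable, and each inequality is a single linear constraint.

For general cells, each scalar function has at most $1+nN_0$ coefficients. Each inequality has the form
\[
\alpha+\sum_{j<\min\{i,N_0\}}\phi_j^\top w_j\le0\qquad\text{for all }w_j\in\W^{c_j},
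\]
where $\alpha$ and $\phi_j$ are linear in the coefficients, the budget, and the shares. Singleton cells are substituted directly. For cells $\W^c=\{w\mid H_cw\le h_c\}$, linear programming duality, used as in~\cite{Goulart}, shows that the inequality holds exactly when there are vectors $\nu_j\ge0$ with
\[
H_{c_j}^\top\nu_j=\phi_j\quad\text{for all } j,\qquad \alpha+\sum_jh_{c_j}^\top\nu_j\le0 .
\]
This uses $O(N_0(n+n_w))$ variables and linear constraints per inequality, which is the factor $P$ in~\eqref{eq:size}.

\end{document}
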